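# ON THE STEPSIZE OF A PARTIALLY ASYNCHRONOUS GRADIENT PROJECTION ALGORITHM WITH PROPAGATION DELAYS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng proved that the partially asynchronous gradient projection algorithm converges linearly for small stepsizes, under an error bound and a separation condition on the stationary values. His descent estimate requires a stepsize of order $1/(LB\sqrt n)$, where $L$ is the Lipschitz constant of the gradient, $B$ bounds the delays and $n$ is the number of processors. We ask what is required when the delays are travel times: the processors occupy points of $\Re^d$ at most $D$ apart, and each delay is within $J\ge1$ of the corresponding distance. Under Tseng's assumptions, we show that a stepsize of order $1/(L(D\Gamma+J\sqrt n))$ gives linear convergence, where $\Gamma$ is $1$ for $d=1$, $\sqrt{1+\log n}$ for $d=2$, and $n^{1/2-1/d}$ for $d\ge3$. For quadratic objectives, $\Gamma$ can be lowered to $1$ for $d\le3$ and to $n^{1/2-1/(d-1)}$ for $d\ge4$. For $d\ge2$ and $n\ge3$, both bounds are optimal in the worst case over placements, up to factors depending only on $d$, even for unconstrained strongly convex problems.

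KEY WORDS. Partially asynchronous computation, gradient projection, propagation delay, critical dimension, linear convergence.

## 1. Introduction

Consider the problem of finding a stationary point of a differentiable function $f$ over a product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$ of closed convex sets in $\Re^m$. Such a point solves

$$x=[x-\nabla f(x)]^+,$$

where $[\cdot]^+$ is the orthogonal projection onto $\mathcal X$. In the partially asynchronous gradient projection algorithm of Bertsekas and Tsitsiklis [BeT89, Sec. 7.5], processor $i$ takes projected gradient steps in the block $x_i$, using copies of the other blocks that are less than $B$ time units old. Tseng [Tse91] established its linear convergence under a local error bound and a separation condition.

The descent estimate in [Tse91] requires a stepsize $\gamma$ of order $1/(LB\sqrt n)$. The factor $\sqrt n$ appears because the $n$ processors evaluate the gradient at $n$ different points, and their errors are bounded one at a time. The factor persists in later work. Zhou et al. [ZLY18] treat proximal steps under the condition $\gamma<1/(L(1+2B\sqrt n))$. Ubl and Hale [UbH22] allow a separate delay bound for each pair of processors and obtain local stepsizes from sums of block Lipschitz constants. For densely coupled problems these sums can again be of order $L\sqrt n$. Sun, Hannah and Yin [SHY17] have no explicit factor $\sqrt n$, but they count delays in single-block updates, of which there may be $nB$. Linear convergence for problems structured by a graph is studied in [CFSK21].

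These analyses use upper bounds on the delays. When messages travel at a finite speed, more is known: the delays are approximately the *distances* between the processors, so nearby processors see nearly the same past. How large may the stepsize be in that case? To our knowledge this question has not been considered.

We show that the answer depends on the dimension of the space containing the processors. Let the processors lie in $\Re^d$, at most $D$ apart, and let each delay be within $J\ge1$ of the distance. Under the assumptions of [Tse91], the algorithm converges linearly for stepsizes of order

$$\frac1{L(D\,\Gamma+J\sqrt n)},$$

with $\Gamma$ as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| general $f$ | $1$ | $\sqrt{1+\log n}$ | $n^{1/6}$ | $n^{1/2-1/d}$ |
| quadratic $f$ | $1$ | $1$ | $1$ | $n^{1/2-1/(d-1)}$ |

For $d\ge2$ and $n\ge3$ we construct placements and strongly convex problems showing that no entry can be improved by more than a factor depending on $d$. Thus the critical dimension is two for general objectives and three for quadratic ones. In three-dimensional space with $D\ge J\sqrt n$, every quadratic problem satisfying the assumptions tolerates a stepsize of order $1/(LD)$, whereas some strongly convex problems require a stepsize smaller by a factor of order $n^{1/6}$.

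The two rows have different sources. The first comes from a Sobolev inequality for the gradient seen by an observer, regarded as a function of the observer's position. The second comes from the Fourier transform of a spherical wave.

Section 2 describes the model and states the results. Sections 3 and 4 prove convergence, and Sections 5 and 6 prove optimality. Section 7 discusses extensions, and Section 8 proves a technical lemma.

## 2. Algorithm Description and Convergence Results

Write $\nabla_if$ for the $i$-th block of $\nabla f$ and $[\cdot]_i^+$ for the projection onto $\mathcal X_i$. Given $x(0)\in\mathcal X$ and $\gamma>0$, the algorithm is

$$x_i(t+1)=\begin{cases}[x_i(t)-\gamma\nabla_if(x^i(t))]_i^+,&t\in T^i,\\ x_i(t),&t\notin T^i,\end{cases}\tag{2.1}$$

$$x^i(t)=\big(x_1(t-\delta_{i1}(t)),\dots,x_n(t-\delta_{in}(t))\big).\tag{2.2}$$

Here $T^i\subseteq\{0,1,\dots\}$ is the set of update times of processor $i$, the delays $\delta_{ij}(t)$ are nonnegative integers, and $x(t)=x(0)$ for $t<0$. The following is assumed throughout.

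**Propagation Assumption.** There are points $p_1,\dots,p_n\in\Re^d$ and positive integers $D$, $J$ and $B\ge D+J$ such that

(a) each $T^i$ meets every set of $B$ consecutive nonnegative integers;

(b) $\|p_i-p_j\|\le D$ and $\big|\delta_{ij}(t)-\|p_i-p_j\|\big|\le J$ for all $i,j,t$.

[The unit of length is the distance a message travels in one time unit. The jitter $J$ accounts for rounding and for all other sources of delay. Placing all processors at one point recovers the model of arbitrary bounded delays.]

Let $\mathcal X^*$ be the set of stationary points. Our conditions on the problem are those of [Tse91].

**Assumption A.** The function $f$ is bounded below on $\mathcal X$, the set $\mathcal X^*$ is nonempty, and $\nabla f$ is $L$-Lipschitz on $\mathcal X$.

**Assumption B.**

(a) There is an $\epsilon_0>0$ such that points of $\mathcal X^*$ with different values of $f$ are at least $\epsilon_0$ apart.

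(b) For each $v$ there are $\kappa,\epsilon_1>0$ such that $\operatorname{dist}(x,\mathcal X^*)\le\kappa\|x-[x-\nabla f(x)]^+\|$ whenever $x\in\mathcal X$, $f(x)\le v$ and $\|x-[x-\nabla f(x)]^+\|\le\epsilon_1$.

Given Assumption A, Assumption B holds if $f$ is strongly convex, and also if $f$ is quadratic and $\mathcal X$ is polyhedral [LuT92], [Tse91].

Let $\Gamma_d(n)$ and $Q_d(n)$ denote the entries in the first and second rows of the table in Section 1. From now on, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line.

**Proposition 2.1.** Let $d\ge1$ and let Assumption A hold. There is a $c_d>0$, depending only on $d$, with the following property. Suppose that either

(a) $\gamma\le c_d/\big(L(D\,\Gamma_d(n)+J\sqrt n)\big)$, or

(b) $f$ is quadratic with Hessian of norm at most $L$, and $\gamma\le c_d/\big(L(D\,Q_d(n)+J\sqrt n)\big)$.

Then $\sum_t\|x(t+1)-x(t)\|^2<\infty$ and every limit point of $\{x(t)\}$ lies in $\mathcal X^*$. If Assumption B also holds, then $\{x(t)\}$ converges at least linearly to a point of $\mathcal X^*$.

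Convexity is not assumed, and the stepsize bounds do not involve $B$ or $m$.

**Proposition 2.2.** Let $d\ge2$. There is a $C_d$, depending only on $d$, such that the following hold for all $n\ge3$, all positive integers $D,J$ and all $L>0$.

(a) If $\gamma\ge C_d/\big(L(D\,\Gamma_d(n)+J\sqrt n)\big)$, then there are a placement and delays satisfying the Propagation Assumption, a strongly convex $f$ with $L$-Lipschitz gradient on some $\mathcal X=\Re^m$, and an $x(0)$, for which $\{x(t)\}$ does not converge.

(b) If $\gamma\ge C_d/\big(L(D\,Q_d(n)+J\sqrt n)\big)$, then the same is true with $f$ quadratic and $\{x(t)\}$ unbounded.

In these examples every processor updates at every time, the delays are constant, and $\delta_{ii}=0$.

## 3. Convergence Proof for the General Case

Define the steps and the gradient errors by

$$s(t)=x(t+1)-x(t),\qquad \xi_i(t)=\nabla_if(x^i(t))-\nabla_if(x(t)).$$

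For a window $I=\{t_0,\dots,t_1\}$ with $0\le t_0\le t_1$, put

$$\|y\|_I^2=\sum_{t\in I}\|y(t)\|^2,\qquad \sigma_j^2=\sum_{t=t_0-B}^{t_1}\|s_j(t)\|^2,\qquad \sigma^2=\sum_j\sigma_j^2 .$$

Our aim is an estimate of the form

$$\|\xi\|_I\le L\Lambda\sigma\quad\text{for every window } I.\tag{3.1}$$

The next lemma shows that this is enough. Its proof adapts the error bound argument of [LuT92] and [Tse91].

**Lemma 3.1.** Let Assumption A hold. If (3.1) holds with $\Lambda\ge1$, and $\gamma\le1/(2L\Lambda)$, then the conclusions of Proposition 2.1 hold.

**Proof.** The projection in (2.1) gives $\langle\nabla_if(x^i(t)),s_i(t)\rangle\le-\|s_i(t)\|^2/\gamma$. Hence

$$f(x(t+1))-f(x(t))\le-\Big(\frac1\gamma-\frac L2-\frac{L\Lambda}2\Big)\|s(t)\|^2+\frac{\|\xi(t)\|^2}{2L\Lambda}.$$

Summing over $I$ and using (3.1), we obtain

$$f(x(t_1+1))+\frac L2\sum_{t=t_0}^{t_1}\|s(t)\|^2\le f(x(t_0))+\frac{L\Lambda}2\sum_{t=t_0-B}^{t_0-1}\|s(t)\|^2.\tag{3.2}$$

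Taking $t_0=0$ shows that $f(x(t))\le f(x(0))$ and that $R(t)=\sum_{\tau\ge t}\|s(\tau)\|^2$ is finite.

Let $w(t)^2=R(t-2B)-R(t)$, so that $w(t)\to0$. In this proof $K$ denotes constants independent of $t$. For $t\ge B$, let $a_i$ be the last element of $T^i$ before $t$, and set

$$\nu_i=-s_i(a_i)/\gamma-\nabla_if(x^i(a_i)).$$

Since $x_i(t)=x_i(a_i+1)$, the vector $\nu$ is normal to $\mathcal X$ at $x(t)$, that is, $x(t)=[x(t)+\nu]^+$. Each $x^i(a_i)$ involves only times in $[t-2B,t]$. Therefore

$$\|x(t)-[x(t)-\nabla f(x(t))]^+\|\le\|\nabla f(x(t))+\nu\|\le Kw(t).$$

Thus every limit point is stationary.

Now let Assumption B hold, and let $\bar x(t)$ be a point of $\mathcal X^*$ nearest to $x(t)$. For large $t$, part (b) gives $\|x(t)-\bar x(t)\|\le Kw(t)$. Then $\bar x(t+1)-\bar x(t)\to0$, so by part (a) $f(\bar x(t))$ eventually equals a constant $\bar v$. Write $x=x(t)$ and $\bar x=\bar x(t)$. Since $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ and $\langle\nu,x-\bar x\rangle\ge0$,

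$$-\frac L2\|x-\bar x\|^2\le f(x)-\bar v\le\langle\nabla f(x)+\nu,x-\bar x\rangle+\frac L2\|x-\bar x\|^2.$$

Hence $|f(x(t))-\bar v|\le Kw(t)^2$. Letting $t_1\to\infty$ in (3.2) gives

$$R(t)\le K\big(R(t-2B)-R(t)\big)$$

for large $t$. So $R(t)$ and $\|s(t)\|$ decay geometrically, and $\{x(t)\}$ converges at least linearly. ∎

Extend $x(\cdot)$ to real times by linear interpolation. Its blocks remain in the sets $\mathcal X_j$.

**Lemma 3.2.** If $0\le a\le b\le B$ and $u(t),v(t)\in[a,b]$ for all $t\in I$, then

$$\big\|x_j(\cdot-u(\cdot))-x_j(\cdot-v(\cdot))\big\|_I\le(b-a)\sigma_j.$$

**Proof.** At time $t$ the difference has norm at most $\int_a^b\|s_j(t-\lceil r\rceil)\|\,dr$. Apply Minkowski's inequality. ∎

Suppose that we replace each $\delta_{ij}(t)$ by a nonnegative constant within $J$ of $\|p_i-p_j\|$. By Lemma 3.2 this changes each $x^i$ by at most $2J\sigma$ in $\|\cdot\|_I$. Consequently it changes $\xi$ by at most

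$$2J\sqrt n\,L\sigma.\tag{3.3}$$

The following lemma replaces the processor-by-processor estimate of the remaining error. It is a vector-valued form of the classical potential estimate behind Sobolev's inequality. For $d=2$, compare [BrG80].

**Lemma 3.3.** Let $F$ be a $1$-Lipschitz map from $\Re^d$ to a Euclidean space, vanishing outside the ball of radius $2$. Let $P_1,\dots,P_n$ be orthogonal projections with mutually orthogonal ranges. Then, for any $q_1,\dots,q_n$ in the unit ball,

$$\sum_i\|P_iF(q_i)\|^2\le C\,\Gamma_d(n)^2.$$

**Proof.** Let $F'$ be the Jacobian of $F$ and $S_d$ the area of the unit sphere in $\Re^d$. We use the standard representation [GiT83, Lemma 7.14]

$$F(q_i)=\frac1{S_d}\int\frac{F'(q)(q_i-q)}{\|q_i-q\|^d}\,dq .$$

Put $\epsilon=n^{-1/d}$. The region $\|q-q_i\|\le\epsilon$ contributes a vector of norm at most $\epsilon$. Applying the Cauchy–Schwarz inequality to the rest gives

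$$\|P_iF(q_i)\|^2\le2\epsilon^2+C\int_\epsilon^3r^{1-d}\,dr\int\|P_iF'(q)\|_{\rm F}^2\,dq,$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By orthogonality, $\sum_i\|P_iF'(q)\|_{\rm F}^2\le\|F'(q)\|_{\rm F}^2\le d$. The sum over $i$ is therefore at most

$$2n\epsilon^2+C\int_\epsilon^3r^{1-d}\,dr\le C\,\Gamma_d(n)^2.\qquad∎$$

**Proof of Proposition 2.1(a).** For $p\in\Re^d$, let $Y(p,t)\in\mathcal X$ have blocks

$$Y_j(p,t)=x_j\big(t-\min\{\|p-p_j\|,D\}\big).$$

This is the estimate that an observer at $p$ would hold, with the delays truncated at $D$. Define

$$F(p)=\big(\nabla f(Y(p,t))-\nabla f(x(t-D))\big)_{t\in I}.$$

By Lemma 3.2, $F$ is $L\sigma$-Lipschitz. It vanishes for $\|p-p_1\|\ge2D$. Let $P_i$ retain the $i$-th block at every time. After translation and scaling, Lemma 3.3 gives

$$\Big(\sum_i\|P_iF(p_i)\|^2\Big)^{1/2}\le CD\,\Gamma_d(n)L\sigma.$$

Lemma 3.2 also gives $\|\nabla f(x(\cdot-D))-\nabla f(x(\cdot))\|_I\le DL\sigma$. Adding these two bounds and (3.3) yields (3.1) with $\Lambda=C(D\,\Gamma_d(n)+J\sqrt n)$. Lemma 3.1 completes the proof. ∎

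## 4. Convergence Proof for the Quadratic Case

Write $\mathrm i=\sqrt{-1}$. For a complex $n\times n$ matrix $M$ and a block matrix $H$, let $M\circ H$ have blocks $M_{ij}H_{ij}$. The *Schur multiplier norm* $|M|_S$ is the least constant such that $\|M\circ H\|\le|M|_S\|H\|$ for all $H$. Each block row of $M\circ H$ has norm at most $\|H\|\max|M_{ij}|$, so

$$|M|_S\le\sqrt n\,\max_{i,j}|M_{ij}|.\tag{4.1}$$

For $k(x)=\int e^{\mathrm i\langle\eta,x\rangle}\hat k(\eta)\,d\eta$, put $\|k\|_A=\int|\hat k|$. If $M_{ij}=k(q_i-q_j)$, then $M\circ H$ is an integral of unitary conjugates of $H$, and hence $|M|_S\le\|k\|_A$.

The norm $\|\cdot\|_A$ is unchanged by invertible linear changes of variable and by multiplication by $e^{\mathrm i\langle\eta,x\rangle}$. For functions supported in a fixed ball, it is bounded by a multiple of the $C^{d+1}$ norm.

The next estimate is classical in harmonic analysis. We include a proof by the decomposition into sectors used in [SSS91].

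**Lemma 4.1.** Let $d\ge3$, let $q_1,\dots,q_n\in\Re^d$ be at most $1$ apart, and let $M_{ij}=e^{-\mathrm i\lambda\|q_i-q_j\|}-1$ with $\lambda>0$. Then

$$|M|_S\le C\max\{\lambda,\lambda^{(d-1)/2}\}.$$

**Proof.** Choose a smooth $\psi$ supported in $\{1/2\le\|x\|\le2\}$ with $\sum_{l\ge0}\psi(2^lx)=1$ for $0<\|x\|\le1$. Put $k_\mu(x)=\psi(x)(e^{-\mathrm i\mu\|x\|}-1)$. On the unit ball,

$$e^{-\mathrm i\lambda\|x\|}-1=\sum_{l\ge0}k_{2^{-l}\lambda}(2^lx).$$

It therefore suffices to show that $\|k_\mu\|_A\le C\mu$ for $\mu\le1$ and $\|k_\mu\|_A\le C\mu^{(d-1)/2}$ for $\mu\ge1$. The first bound holds because $k_\mu$ has $C^{d+1}$ norm at most $C\mu$.

For $\mu\ge1$, take a smooth partition of unity on the unit sphere with at most $C\mu^{(d-1)/2}$ members. We may require each member $\chi$ to be supported in a cap of radius $\mu^{-1/2}/2$ and to have derivatives of order $j$ bounded by $C_j\mu^{j/2}$.

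Rotate the center of one cap to the first coordinate vector, and substitute $x=(y_1,\mu^{-1/2}y')$. As a function of $y$,

$$\psi(x)\,\chi(x/\|x\|)\,e^{-\mathrm i\mu(\|x\|-x_1)}$$

is supported in a fixed bounded set on which $y_1\ge1/4$. Its derivatives are bounded independently of $\mu$, since $\mu(\|x\|-x_1)=\|y'\|^2/(\|x\|+x_1)$. Thus each cap contributes at most $C$ to $\|\psi e^{-\mathrm i\mu\|x\|}\|_A$. Summing over the caps proves the second bound. ∎

**Proof of Proposition 2.1(b).** We may assume $d\ge3$, since $\Re^1$ and $\Re^2$ embed in $\Re^3$. Let $H$ be the Hessian, $r_{ij}=\|p_i-p_j\|$ and $\delta_{ij}=\lceil r_{ij}\rceil$. At the cost (3.3), we may replace $\xi$ by

$$\bar\xi_i(t)=-\sum_jH_{ij}\sum_{l=1}^{\delta_{ij}}s_j(t-l).$$

The map $s\mapsto\bar\xi$ is a convolution with transfer matrix $N(\omega)\circ H$, where

$$N_{ij}(\omega)=\frac{e^{-\mathrm i\omega\delta_{ij}}-1}{e^{\mathrm i\omega}-1}.$$

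Apply Parseval's identity to $s$ truncated to $[t_0-B,t_1]$. Using conjugate symmetry in $\omega$, we get

$$\|\bar\xi\|_I\le L\sigma\sup_{0<\omega\le\pi}|N(\omega)|_S.$$

Put $\lambda=\omega D$ and $M_{ij}=e^{-\mathrm i\omega r_{ij}}-1$. We have $|e^{\mathrm i\omega}-1|\ge2\omega/\pi$ and $|e^{-\mathrm i\omega\delta_{ij}}-e^{-\mathrm i\omega r_{ij}}|\le\omega$. So (4.1) gives

$$|N(\omega)|_S\le\frac\pi2\Big(\sqrt n+\frac{D\,|M|_S}{\lambda}\Big).$$

By Lemma 4.1 and (4.1),

$$\frac{|M|_S}\lambda\le C\min\Big\{\max\{1,\lambda^{(d-3)/2}\},\ \frac{\sqrt n}\lambda\Big\}\le C\,Q_d(n).$$

For the last inequality, use the first term when $\lambda\le n^{1/(d-1)}$ and the second otherwise. Hence (3.1) holds with $\Lambda=C(D\,Q_d(n)+J\sqrt n)$, and Lemma 3.1 applies. ∎

## 5. Divergence Proof for the Quadratic Case

In this section and the next, all processors update at all times. Unless otherwise stated, $\delta_{ij}=\lceil\|p_i-p_j\|\rceil$.

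We begin with two reductions. An example for a stepsize $\gamma$ gives one for any $\gamma'>\gamma$ on replacing $f$ by $(\gamma/\gamma')f$. An example with fewer than $n$ processors can be completed by adding processors at $p_1$ with uncoupled costs $Lx_i^2/2$.

To prove Proposition 2.2(b), it thus suffices to find examples with $\gamma\le C/(L\Lambda)$ for each of

$$\Lambda=D,\qquad\Lambda=J\sqrt n,\qquad\Lambda=D\,Q_d(n).$$

**Lemma 5.1.** Let $f(x)=\langle x,Hx\rangle/2$ with $H$ positive definite, let the delays be constant, and let $H(z)$ have blocks $z^{-\delta_{ij}}H_{ij}$. If $(z-1)I+\gamma H(z)$ is singular for some $|z|>1$, then $\{x(t)\}$ is unbounded for some $x(0)$.

**Proof.** If $\{x(t)\}$ is bounded, then $\hat y(z)=\sum_{t\ge0}(x(t)-x(0))z^{-t}$ converges for $|z|>1$, and (2.1) gives

$$\big((z-1)I+\gamma H(z)\big)\hat y(z)=-\frac{\gamma z}{z-1}Hx(0).$$

If this holds for every $x(0)$, the matrix on the left is surjective. ∎

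Let $\mathbf 1$ denote the vector of all ones. The first two examples are elementary and use no geometry beyond a triangle.

**Lemma 5.2.** For $d\ge2$ and $n\ge3$, there are quadratic examples for $\Lambda=D$ and for $\Lambda=J\sqrt n$.

**Proof.** Let $E\in\{D,J\}$. Take three processors with delay $E$ between any two of them. They occupy the vertices of an equilateral triangle if $E=D$, and a single point if $E=J$. Let $H=\frac L4(\mathbf 1\mathbf 1^T+I/2)$ and $\gamma=4a/(LE)$, and put $z=e^{\zeta/E}$. The matrix in Lemma 5.1 annihilates $\mathbf 1$ when

$$\frac{E(e^{\zeta/E}-1)}a+\frac32+2e^{-\zeta}=0.$$

The last two terms have a zero at $\zeta_0=\log(4/3)+\mathrm i\pi$. On the circle $|\zeta-\zeta_0|=1/4$, the first term has modulus at most $e^4/a$. For a large absolute constant $a$, Rouché's theorem gives a root inside this circle, where $\operatorname{Re}\zeta>0$. This settles $\Lambda=D$, and also $\Lambda=J\sqrt n$ when $n<4^5$.

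For $n\ge4^5$, let $N=4^l\le n$ with $l$ odd and maximal. Let $W$ be the $l$-th Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. It is a symmetric Hadamard matrix with diagonal entries $-1$ and with norm and row sums $\sqrt N$.

Place $N$ processors at one point. Let $\delta_{ij}=J$ where $W_{ij}=1$, and $\delta_{ij}=0$ elsewhere. With $H=\frac L2\big(I+W/(2\sqrt N)\big)$, the vector $\mathbf 1$ is annihilated when

$$z-1+\frac{\gamma L}2\Big(\frac32-\frac{\sqrt N+1}4(1-z^{-J})\Big)=0.$$

Take $\gamma=32/(LJ\sqrt N)$. The left side is positive at $z=1$. It is negative at $z=1+1/J$, where $z^{-J}\le1/2$, because $\sqrt N\ge32$. Hence there is a root $z>1$. ∎

Since $Q_d=1$ for $d\le3$, the following lemma completes the proof of Proposition 2.2(b).

**Lemma 5.3.** For $d\ge4$ and $n\ge3$, there is a quadratic example for $\Lambda=D\,Q_d(n)$.

**Proof.** Put $h=d-1$, $k=\lfloor(n/2)^{1/h}\rfloor$, $N=k^h$, $R=D/2$ and $\omega=k/R$. We may assume that $k$ is larger, and $\omega$ smaller, than any prescribed positive constants depending on $d$. Otherwise $D\,Q_d(n)\le C(D+\sqrt n)$, and Lemma 5.2 suffices.

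Let $\alpha\in(0,1/2]$ be a small constant and put $\epsilon=\alpha/k$. Place processors at $R(0,a)$ and $R(1,a)$ for $a\in\epsilon\{1,\dots,k\}^h$. For small $\alpha$ the diameter is at most $D$. The distance between $R(0,a)$ and $R(1,b)$ is $R\varphi(a-b)$, where $\varphi(u)=\sqrt{1+\|u\|^2}$.

We claim that, for $\lambda\in\{k,2k\}$,

$$\big\|\big(e^{\mathrm i\lambda\varphi(a-b)}\big)_{a,b}\big\|\le K\sqrt N,\tag{5.1}$$

where $K$ depends only on $d$ and $\alpha$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-\alpha,\alpha]^h$. The matrix is a submatrix of the convolution on $\mathbb Z^h$ with kernel $j\mapsto\chi(\epsilon j)e^{\mathrm i\lambda\varphi(\epsilon j)}$. By Poisson summation its norm is at most

$$\sup_{\theta\in[-\pi,\pi]^h}\epsilon^{-h}\sum_{l\in\mathbb Z^h}\Big|\mathcal I\Big(\frac{\theta+2\pi l}\epsilon\Big)\Big|,\qquad \mathcal I(\eta)=\int\chi(u)e^{\mathrm i(\lambda\varphi(u)+\langle\eta,u\rangle)}\,du.$$

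The Hessian of $\varphi$ is positive definite, so stationary phase gives $\mathcal I(\eta)=O(\lambda^{-h/2})$ uniformly in $\eta$ [Ste93, Ch. VIII]. This handles $l=0$. For $l\ne0$ we have $\|\eta\|\ge\pi\|l\|_\infty/\epsilon\ge2\lambda$, while $\|\nabla\varphi\|<1$. Integration by parts then gives $\mathcal I(\eta)=O(\|\eta\|^{-h-1})$. Summing over $l$ proves (5.1).

Define

$$A_{ab}=\frac{\cos(k\varphi(a-b))}{2K\sqrt N},\qquad H=\frac L2\begin{pmatrix}I&A\\A&I\end{pmatrix},\qquad \gamma=\frac{8eK\omega}{L\sqrt N}.$$

By (5.1), $\|A\|\le1/2$, so the spectrum of $H$ lies in $[L/4,3L/4]$. Also $\gamma\le CK/(LD\,Q_d(n))$.

Let $A(z)$ have entries $A_{ab}z^{-\lceil R\varphi(a-b)\rceil}$. On vectors of the form $(v,v)$, the matrix in Lemma 5.1 acts as

$$T(z)=(z-1)I+\frac{\gamma L}2\big(I+A(z)\big).$$

Put $z=e^{\mathrm i\omega+\zeta/R}$ with $|\zeta|\le3$. The constants in the $O$-terms below depend only on $d$. Since $\varphi(a-b)=1+O(\alpha^2)$ and $1/R\le\omega$,

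$$A(z)_{ab}=\frac{e^{-\zeta}}{4K\sqrt N}\big(1+e^{-2\mathrm ik\varphi(a-b)}\big)\big(1+O(\alpha^2+\omega)\big).$$

Let $\Pi=\mathbf 1\mathbf 1^T/N$. Using (5.1) with $\lambda=2k$, we find that in operator norm

$$\omega^{-1}T(z)=\mathrm iI+e^{1-\zeta}\Pi+O\big(\alpha^2+\omega+1/k+K/\sqrt N\big).$$

The matrix $\mathrm iI+e^{1-\zeta}\Pi$ is singular at $\zeta_0=1+\mathrm i\pi/2$. On the circle $|\zeta-\zeta_0|=1/2$, its inverse is bounded by an absolute constant.

Fix $\alpha$ small, and then take $k$ large and $\omega$ small. The matrix then remains invertible on the circle when the error term is multiplied by any number in $[0,1]$. By the argument principle, $\det T(z)$ vanishes at some $\zeta$ inside the circle. There $|z|>1$, and Lemma 5.1 applies. ∎

## 6. Divergence Proof for the General Case

We now construct a periodic orbit. Every block rotates on the unit circle, and we prescribe the gradient at each estimate held by a processor. Interpolation of a rotating orbit has been used for the heavy-ball method in [GTD23]. The difficulty here is to prescribe the gradients consistently for all the processors.

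Identify $\Re^2$ with $\mathbb C$. For an integer $k\ge2$, put $N=k^d$ and $\epsilon=1/(k\sqrt d)$. Let $q_1,\dots,q_N$ enumerate $\epsilon\{1,\dots,k\}^d$, and place processor $j$ at $p_j=Dq_j$. Put $\omega=\pi/(2D)$. Along the orbit $x_j(t)=e^{\mathrm i\omega t}$, $t\in\mathbb Z$, processor $i$ holds the estimate

$$y^{i,t}=\big(e^{\mathrm i\omega(t-\delta_{ij})}\big)_{j=1}^N.$$

There are only finitely many such vectors. Let

$$\eta=(\log k)^{-1/2}\quad\text{if }d=2,\qquad\eta=k^{1-d/2}\quad\text{if }d\ge3.$$

The following lemma is proved in Section 8.

**Lemma 6.1.** There are $k_0$ and $C_1$, depending only on $d\ge2$, with the following property. Let $k\ge k_0$. Let $D\ge k^2$ if $d=2$, and $D\ge k_0k$ if $d\ge3$. Then there are real numbers $W_{ij}$ with $W_{ii}=1$ such that the vectors $G^{i,t}=(W_{ij}y_j^{i,t})_j$ satisfy

$$\|G'-G\|\le C_1\eta\|y'-y\|,\qquad\Big|\sum_j\overline{G_j}\,(y_j'-y_j)\Big|\le C_1\eta\|y'-y\|^2\tag{6.1}$$

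for any two pairs $(y,G)=(y^{i,t},G^{i,t})$ and $(y',G')=(y^{i',t'},G^{i',t'})$.

We also use the interpolation theorem of Taylor, Hendrickx and Glineur [THG17, Corollary 1]. Given finitely many triples $(y_a,g_a,v_a)$, there is a convex function with $L'$-Lipschitz gradient having value $v_a$ and gradient $g_a$ at each $y_a$ if and only if

$$v_b-v_a-\langle g_a,y_b-y_a\rangle\ge\frac{\|g_b-g_a\|^2}{2L'}\qquad\text{for all }a,b.\tag{6.2}$$

**Proof of Proposition 2.2(a).** By Section 5, we need only an example with $\gamma\le C/(LD\,\Gamma_d(n))$. Take $k=\lfloor n^{1/8}\rfloor$ if $d=2$, and $k=\lfloor n^{1/d}\rfloor$ if $d\ge3$. We may assume that the hypotheses of Lemma 6.1 hold and that $C_1\eta\le1/16$. Otherwise $D\,\Gamma_d(n)\le C(D+\sqrt n)$, and Lemma 5.2 suffices. We then have $\eta\le C/\Gamma_d(n)$. Set

$$\lambda=\frac L4,\qquad\gamma=\frac{16C_1\eta\,\omega}\lambda,\qquad\mu=-\lambda-\frac{e^{\mathrm i\omega}-1}\gamma.$$

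This $\gamma$ has the required size, and $|\mu|C_1\eta\le\lambda/8$.

At each $y=y^{i,t}$, prescribe the value $\lambda\|y\|^2/4$ and the gradient $\lambda y/2+\mu G^{i,t}$. By (6.1), the left side of (6.2) is at least $\lambda\|y_b-y_a\|^2/8$, and $\|g_b-g_a\|\le5\lambda\|y_b-y_a\|/8$. So (6.2) holds with $L'=2\lambda$.

Adding $\lambda\|x\|^2/4$ to the interpolant gives a strongly convex function $f_1$ with $(5L/8)$-Lipschitz gradient. Since $W_{ii}=1$ and $\delta_{ii}=0$,

$$\gamma\nabla_if_1(y^{i,t})=\gamma(\lambda+\mu)e^{\mathrm i\omega t}=e^{\mathrm i\omega t}-e^{\mathrm i\omega(t+1)}.$$

Thus the periodic orbit satisfies (2.1) for $f_1$.

It remains to start this orbit from the constant past required by (2.2). Let $\tilde y^{i,t}$ be the estimate obtained when $x(\tau)$ is replaced by $x(0)$ for $\tau<0$. Put

$$\beta_i(t)=\nabla_if_1(y^{i,t})-\nabla_if_1(\tilde y^{i,t}),$$

which vanishes for $t\ge D$. Give each processor an additional real variable $u_i$, to serve as a clock. Let $\lambda'=\min\{L/2,1/(2\gamma)\}$ and $\rho=1-\gamma\lambda'$.

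Choose smooth compactly supported maps $b_i:\Re\to\Re^2$ that equal $\beta_i(t)$ near $\rho^t$ for $t=0,\dots,D-1$ and vanish near $[0,\rho^D]$. Choose a smooth compactly supported $\chi:\Re^2\to\Re^2$ equal to the identity near the closed unit disc. For $U\ge1$, define

$$f(x,u)=f_1(x)+\frac{\lambda'}2\|u\|^2+U\sum_i\big\langle\chi(x_i/U),\,b_i(u_i/U)\big\rangle.$$

The last term has Hessian $O(1/U)$ uniformly on the whole space. For large $U$, therefore, $f$ is strongly convex with $L$-Lipschitz gradient.

Start from $x_i(0)=1$ and $u_i(0)=U$. At $x_i=e^{\mathrm i\omega t}$ and $u_i=U\rho^t$, the last term has gradient $\beta_i(t)$ in $x_i$ and gradient zero in $u_i$. By induction, the algorithm generates $x_i(t)=e^{\mathrm i\omega t}$ and $u_i(t)=U\rho^t$ for all $t\ge0$. These iterates do not converge. ∎

## 7. Extensions

The proof of Proposition 2.1(a) uses the Euclidean norm on $\Re^d$ only to show that $F$ is Lipschitz and has bounded support. It therefore applies to any other norm, with a constant depending on that norm.

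In particular, consider a $k\times\cdots\times k$ mesh with $k\ge2$, on which each delay is within a fixed constant of the hop count. The $\ell_1$ norm shows that stepsizes of order

$$\frac1{Lk}\quad(d=1),\qquad\frac1{Lk\sqrt{\log k}}\quad(d=2),\qquad\frac1{Lk^{d/2}}\quad(d\ge3)$$

are sufficient. The bounds in [Tse91] and [ZLY18] are of order $1/(Lk^{1+d/2})$ in this setting.

Our lower bounds concern Euclidean distances and the worst placement. We have not proved that the mesh bounds are optimal, or that Proposition 2.1 is optimal for $d=1$. It would also be interesting to determine the largest safe stepsize, up to a universal constant, from an individual matrix of delays.

## 8. Proof of Lemma 6.1

Write $\mathbb E$ for the average over $j=1,\dots,N$. Put $r_{ij}=\|q_i-q_j\|\le1$ and $\bar r_{ij}=\max\{r_{ij},\epsilon\}$. For two indices $i,i'$, write $h=r_{ii'}$, so that either $h=0$ or $h\ge\epsilon$.

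We first record a nondegeneracy property. For $q,q'$ in the cube $\mathcal K=[0,1/\sqrt d]^d$, define

$$v_j(q,q')=\tfrac12\big(\|q-q_j\|+\|q'-q_j\|,\ q+q'-2q_j\big)\in\Re^{1+d}.$$

If $k_0$ is large enough, then

$$\mathbb E\,v_j(q,q')v_j(q,q')^T\succeq cI\qquad\text{for all }q,q'\in\mathcal K.\tag{8.1}$$

Indeed, as $k\to\infty$ the average converges uniformly to the corresponding integral average over $\mathcal K$, which is continuous in $(q,q')$. This integral is the Gram matrix of $d$ linearly independent affine functions of $y$ and the function $y\mapsto(\|q-y\|+\|q'-y\|)/2$. The latter is not affine on $\mathcal K$ because $d\ge2$. So the integral is positive definite, and compactness gives (8.1).

Next we choose preliminary weights. For $d\ge3$, let $w_{ij}=1$ if $i=j$ and $w_{ij}=0$ otherwise. For $d=2$, let

$$w_{ij}=\frac{\log(1/\bar r_{ij})}{\log(1/\epsilon)}.$$

In both cases $w_{ii}=1$ and

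$$\mathbb E\,w_{ij}^2\le C\eta^2,\qquad \mathbb E(w_{ij}-w_{i'j})^2\le C\eta^2h^2,\qquad\mathbb E\frac{|w_{ij}|}{\bar r_{ij}}\le C\eta,\qquad\mathbb E|w_{ij}|\le C\eta D\epsilon^2.\tag{8.2}$$

For $d\ge3$, the four averages are at most $1/N$, $2h^2/(N\epsilon^2)$, $1/(N\epsilon)$ and $1/N$, respectively, and (8.2) follows. For $d=2$, it follows from $D\ge k^2$, the inequality

$$|\log\bar r_{ij}-\log\bar r_{i'j}|\le h\,(1/\bar r_{ij}+1/\bar r_{i'j}),$$

and the planar lattice bounds

$$\mathbb E\log^2(1/\bar r_{ij})\le C,\qquad\mathbb E\frac{\log(1/\bar r_{ij})}{\bar r_{ij}}\le C,\qquad\mathbb E\,\bar r_{ij}^{-2}\le C\log k.$$

We now correct the weights so that the first-order term in the second inequality of (6.1) cancels. Let $u_{ij}=(q_i-q_j)/r_{ij}$ for $j\ne i$, and $u_{ii}=0$. Put $\ell_{ij}=(1,u_{ij})$ and $v_{ij}=r_{ij}\ell_{ij}=v_j(q_i,q_i)$. Define

$$m_i=\mathbb E\,w_{ij}\ell_{ij},\qquad \pi_i=\big(\mathbb E\,v_{ij}v_{ij}^T\big)^{-1}m_i,\qquad W_{ij}=w_{ij}-r_{ij}\langle\pi_i,v_{ij}\rangle.$$

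By construction,

$$W_{ii}=1,\qquad\mathbb E\,W_{ij}\ell_{ij}=0.\tag{8.3}$$

We have $\|u_{ij}-u_{i'j}\|\le2h/\bar r_{ij}$. Hence (8.2) gives $\|m_i\|\le C\,\mathbb E|w_{ij}|\le C\eta$ and $\|m_i-m_{i'}\|\le C\eta h$. The matrix inverted above is Lipschitz in $q_i$ and satisfies (8.1), so the same bounds hold for $\pi_i$. Since $r_{ij}$ and $v_{ij}$ are bounded and Lipschitz in $q_i$, it follows that (8.2) also holds with $W$ in place of $w$.

Now fix $(i,t)$ and $(i',t')$. Choose $\tau\in[-2,2]$ congruent to $(t'-t)/D$ modulo $4$, and put $S^2=\tau^2+h^2$. Then $y_j'=y_je^{\mathrm i\Delta_j}$, where

$$\frac2\pi\Delta_j=\tau-\frac{\delta_{i'j}-\delta_{ij}}D=\tau-r_{i'j}+r_{ij}+\theta_j.$$

The rounding error $\theta_j$ is at most $1/D$ in modulus and vanishes when $i=i'$. Hence

$$|\theta_j|\le\frac h{D\epsilon},\qquad|\theta_j|\le\frac{h^2}{D\epsilon^2}.\tag{8.4}$$

In particular $|\Delta_j|\le CS$. Also $|\Delta_j|\le3\pi/2$, since all delays lie in $[0,D]$.

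We have the identity

$$\frac{r_{ij}+r_{i'j}}2\,(\tau-r_{i'j}+r_{ij})=\big\langle(\tau,\,q_i-q_{i'}),\,v_j(q_i,q_{i'})\big\rangle.$$

Together with (8.1), it gives $\mathbb E(\tau-r_{i'j}+r_{ij})^2\ge cS^2$. Since $D\epsilon\ge k_0/\sqrt d$, the first bound in (8.4) shows that $\mathbb E\Delta_j^2\ge cS^2$ for large $k_0$. As $|\Delta_j|\le3\pi/2$, we conclude that

$$\mathbb E|y_j'-y_j|^2\ge cS^2.\tag{8.5}$$

By (8.2) for $W$,

$$\mathbb E|G_j'-G_j|^2\le2\,\mathbb E(W_{i'j}-W_{ij})^2+2\,\mathbb E\,W_{ij}^2\Delta_j^2\le C\eta^2S^2.$$

With (8.5), this proves the first inequality in (6.1).

For the second, we use

$$\big|r_{i'j}-r_{ij}-\langle u_{ij},q_{i'}-q_i\rangle\big|\le h^2/\bar r_{ij}.$$

For $j\ne i$ this follows from the convexity of the norm and the concavity of the square root. For $j=i$ it reads $h\le h^2/\epsilon$. Combining it with (8.4) gives

$$\Big|\frac2\pi\Delta_j-\big\langle\ell_{ij},(\tau,\,q_i-q_{i'})\big\rangle\Big|\le\frac{h^2}{\bar r_{ij}}+\frac{h^2}{D\epsilon^2}.$$

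By (8.3), the inner product averages to zero against $W_{ij}$. The last two bounds in (8.2) then give $|\mathbb E\,W_{ij}\Delta_j|\le C\eta h^2$. Therefore

$$\big|\mathbb E\,\overline{G_j}(y_j'-y_j)\big|=\big|\mathbb E\,W_{ij}(e^{\mathrm i\Delta_j}-1)\big|\le|\mathbb E\,W_{ij}\Delta_j|+\tfrac12\mathbb E\,|W_{ij}|\Delta_j^2\le C\eta S^2.$$

With (8.5), this proves the second inequality in (6.1). ∎
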